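# ON THE OPTIMALITY OF DOUBLE-BRACKET FLOWS IN ALL UNITARILY INVARIANT NORMS

Claude

*Autonomous unpublished manuscript*

We determine which unitarily invariant norms are strongly isospectrally optimal for the double-bracket equations on real symmetric $n\times n$ matrices, $n\ge 2$: they are the norms that do not agree with a multiple of the trace near the identity. For every unitarily invariant norm and arbitrary spectra, we describe the set of minimizers near the sorted fixed point, and prove that the distance to the target decreases strictly along the flow unless it has already reached its final value. We also show that an open ball of the norm about the target meets the isospectral orbit in a set homotopy equivalent to a union of Schubert cells, one for each diagonal matrix of the orbit in the ball.

2020 Mathematics Subject Classification: 15A42, 15A60, 34D23, 14M15.

**1. Introduction.** The double-bracket flow (DBF) goes back to Brockett [6] and to Chu and Driessel [7], who used it to sort lists, to diagonalize matrices, and to solve least squares problems with spectral constraints. On the space $\mathrm{Sym}(n)$ of real symmetric $n\times n$ matrices, $n\ge2$, it reads

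$$Y'=[[N,Y],Y],\qquad Y(0)=Y_0, \tag{1.1}$$

with $N,Y_0\in\mathrm{Sym}(n)$. After an orthogonal change of basis, $N=\operatorname{diag}\lambda$ with $\lambda_1\ge\dots\ge\lambda_n$. The solution exists for all real $t$ and remains on the compact orbit $\mathcal O$ of symmetric matrices with the same eigenvalues $d_1\ge\dots\ge d_n$ as $Y_0$. We write

$$\hat Y=\operatorname{diag}d,\qquad \eta=d-\lambda. \tag{1.2}$$

We call the data *generic* if the $2n$ numbers $d_i,\lambda_j$ are distinct, in which case $\hat Y$ is the only attractive fixed point. Genericity is assumed only where we say so.

Equation (1.1) is a gradient flow for the squared Frobenius distance to $N$ [3, 6]. Bloch and Iserles [4] asked what happens when the Frobenius norm is replaced by another unitarily invariant norm $\|\cdot\|$. Let

$$f(Y)=\|Y-N\|,\qquad Y\in\mathcal O. \tag{1.3}$$

We consider four kinds of optimality, the first two of which come from [4].

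(1) *Global optimality.* The function $f$ attains its minimum at $\hat Y$.

(2) *Isospectral optimality.* The point $\hat Y$ is a local minimizer of $f$. The optimality of the norm is *strong* if, for all generic data, $f>f(\hat Y)$ near $\hat Y$ outside a lower-dimensional submanifold. It is *weak* if, for some generic data, $f$ is constant near $\hat Y$.

(3) *Optimality along the flow.* The function $f$ is nonincreasing along every trajectory, and once it stalls it never decreases again.

(4) *Minimax optimality.* Every diagonal matrix in $\mathcal O$, stable or not, solves a minimax problem for $f$ over the cycles in a homology class of $\mathcal O$.

The main result of [4], Theorem 2.2 there, is that the Schatten $p$-norm is strongly isospectrally optimal for $1<p\le\infty$ and weakly so for $p=1$. General norms are classified there for $n=2$. For larger $n$, property (1) is conjectured and property (3) is reported from numerical experiments.

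Property (1) is in fact classical. It follows from the theorem of Lidskii and Wielandt [14, 20], as in Mirsky [16], and we make no claim to it. For *strictly convex* norms on Hermitian matrices, Massey, Rios, and Stojanoff [15] determined all minimizers of $f$ and proved that local minimizers are global. Their hypothesis excludes exactly the flat pieces of the unit sphere on which the distinction between strong and weak optimality turns. Property (4) is classical for the Frobenius norm, where it reflects the tautness of $\mathcal O$ [5, 9, 19].

Here we treat every unitarily invariant norm, with no smoothness or strict convexity. In Section 2, we find the set of minimizers near $\hat Y$ and, for distinct eigenvalues, its dimension. We deduce that isospectral optimality is strong if and only if

$$\|\operatorname{diag}(1+\varepsilon,1-\varepsilon,1,\dots,1)\|>\|I\|\qquad\text{for every }\varepsilon>0, \tag{1.4}$$

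and is weak otherwise. In Section 3, we prove (3), and show that (1.4) also characterizes the norms that decrease strictly whenever $Y_0$ and $N$ have no nontrivial common invariant subspace. In Section 4, we determine each set $\{f<r\}$ up to diffeomorphism and derive (4). Section 5 compares these results with the Lidskii inequalities.

**2. Isospectral optimality.** Let $\sigma(X)$ be the vector of eigenvalues of $X\in\mathrm{Sym}(n)$ in nonincreasing order. Let $s_k(x)$ be the sum of the $k$ largest entries of $x\in\mathbb R^n$, and put $s_k(X)=s_k(\sigma(X))$. The majorization $x\prec y$ means that $s_k(x)\le s_k(y)$ for all $k$, with equality for $k=n$. We use three standard facts [2, Chapters II–IV].

First, $\|X\|=\varphi(\sigma(X))$ for a symmetric gauge $\varphi$, that is, a norm on $\mathbb R^n$ invariant under permutations and sign changes. Second, $x\prec y$ implies $\varphi(x)\le\varphi(y)$. Third, Fan's principle states that

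$$s_k(X)=\max\{\operatorname{tr}PX: P\text{ an orthogonal projection of rank }k\}, \tag{2.1}$$

and it holds for complex Hermitian matrices as well.

Say that the indices $i$ and $j$ are *linked at* $x\in\mathbb R^n$ if

$$\varphi\big(x+\varepsilon(e_i-e_j)\big)=\varphi(x)\qquad\text{for all sufficiently small }|\varepsilon|. \tag{2.2}$$

If $\varphi$ is constant on several segments with midpoint $x$, then it is constant on their convex hull. Indeed, $\varphi\le\varphi(x)$ on the hull, the hull is symmetric about $x$, and $2\varphi(x)\le\varphi(x+v)+\varphi(x-v)$. Linking is therefore an equivalence relation.

Let $\mathcal A(x)$ be the affine space of vectors having the same sum as $x$ over each equivalence class. The same observation, followed by convexity, shows that

$$\varphi|_{\mathcal A(x)}\text{ is constant near }x\text{ and attains its minimum at }x. \tag{2.3}$$

**LEMMA 2.1.** *Let $a_1\ge\dots\ge a_n$.*

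(i) *If $a\prec b$, $\varphi(a)=\varphi(b)$, and $s_k(a)<s_k(b)$, then $k$ and $k+1$ are linked at $a$.*

(ii) *Each class at $a$ consists of consecutive integers.*

**PROOF.** (i) We may take $b$ nonincreasing. Put $\delta_j=s_j(b)-s_j(a)\ge0$, with $\delta_0=0$. Let $p+1$ be the first index with $a_{p+1}=a_k$, and let $q$ be the last with $a_q=a_{k+1}$. The increments $\delta_j-\delta_{j-1}=b_j-a_j$ are nonincreasing for $p<j\le k$, and also for $k<j\le q$. Hence $\delta$ is concave on $[p,k]$ and on $[k,q]$. Since $\delta_k>0$, we obtain $\delta_j>0$ for $p<j<q$.

Write $a^\varepsilon=a+\varepsilon(e_k-e_{k+1})$. For small $\varepsilon>0$, its nonincreasing rearrangement is $a+\varepsilon(e_{p+1}-e_q)$. The partial sums of this vector exceed those of $a$ by $\varepsilon$ for $p<j<q$, and agree with them otherwise. Thus $a\prec a^\varepsilon\prec b$ for small $\varepsilon>0$, and $\varphi(a^\varepsilon)=\varphi(a)$.

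If $a_k=a_{k+1}$, then $a^{-\varepsilon}$ is a permutation of $a^\varepsilon$. Otherwise $a^{-\varepsilon}\prec a$ for small $\varepsilon>0$. In both cases $\varphi(a^{-\varepsilon})\le\varphi(a)$, while convexity gives $\varphi(a^{-\varepsilon})\ge2\varphi(a)-\varphi(a^\varepsilon)=\varphi(a)$. This proves (2.2).

(ii) Let $i<j$ be linked, and put $b=a+\varepsilon(e_i-e_j)$ with small $\varepsilon>0$. Then $a\prec b$, $\varphi(b)=\varphi(a)$, and $s_k(b)\ge s_k(a)+\varepsilon$ for $i\le k<j$. Now apply (i). $\square$

The next lemma is Wielandt's inequality [20] with its case of equality. It is known (see [11], and compare [10]), but we include the short argument over the reals.

**LEMMA 2.2.** *Let $Y\in\mathcal O$ and $J=\{i_1<\dots<i_k\}$. Then $s_k(Y-N)\ge\sum_{i\in J}\eta_i$. If equality holds, there is a $k$-dimensional subspace, invariant under $Y$ and $N$, on which their eigenvalues are $(d_i)_{i\in J}$ and $(\lambda_i)_{i\in J}$, respectively.*

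**PROOF.** Write $Y=Q\hat YQ^\top$ with $Q\in\mathrm O(n)$. Let $V_i$ be the span of the first $i$ columns of $Q$, and let $F_i=\operatorname{span}(e_i,\dots,e_n)$. There is a $k$-dimensional subspace $L$ with

$$\dim(L\cap V_{i_j})\ge j,\qquad \dim(L\cap F_{i_j})\ge k-j+1,\qquad j=1,\dots,k. \tag{2.4}$$

If $Q=TR$ with $T$ lower and $R$ upper triangular, take the span of columns $i_1,\dots,i_k$ of $T$. In general, approximate $Q$ by invertible matrices admitting such a factorization, and pass to a limit in the Grassmannian.

By (2.4), $L$ has orthonormal bases $(u_j)$ and $(v_j)$ with $u_j\in V_{i_j}$ and $v_j\in F_{i_j}$. Then $u_j^\top Yu_j\ge d_{i_j}$ and $v_j^\top Nv_j\le\lambda_{i_j}$, with equality only for eigenvectors belonging to these eigenvalues. By (2.1),

$$s_k(Y-N)\ge\sum_ju_j^\top Yu_j-\sum_jv_j^\top Nv_j\ge\sum_{i\in J}\eta_i. \tag{2.5}$$

Both assertions follow. $\square$

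In particular, we recover the Lidskii majorization

$$\eta\prec\sigma(Y-N),\qquad Y\in\mathcal O, \tag{2.6}$$

and with it global optimality. We now determine the *optimal set* $M=\{Y\in\mathcal O:f(Y)=f(\hat Y)\}$ near $\hat Y$.

Let $K_1,\dots,K_m$ be the classes at $\eta$, and let $n_l=|K_l|$. Let $Z$ be the set of matrices $Q\hat YQ^\top$, where $Q$ is orthogonal and block diagonal with respect to this partition. Let $G$ be the group of orthogonal matrices commuting with $N$, and put $G\cdot Z=\{gYg^\top:g\in G,\ Y\in Z\}$.

**THEOREM 2.3.** *For every unitarily invariant norm and all $d,\lambda$, there is $\delta>0$ such that*

$$\{Y\in G\cdot Z:\|Y-N\|_F^2<\|\hat Y-N\|_F^2+\delta\}\subset M\subset G\cdot Z. \tag{2.7}$$

*If $\lambda$ has distinct entries and so does $d$, then $M$ is contained in the compact submanifold $Z$, coincides with it near $\hat Y$, and*

$$\dim Z=\sum_{l=1}^m\binom{n_l}{2}. \tag{2.8}$$

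*In that case, $\hat Y$ is the unique minimizer if and only if no two different indices are linked at $\eta$.*

**PROOF.** Apply Lemma 2.1 to the nonincreasing rearrangement of $\eta$. By part (ii), the classes can be numbered so that $J_l=K_1\cup\dots\cup K_l$ indexes the $k_l=|J_l|$ largest entries of $\eta$. If $Y\in M$, part (i) and (2.6) give

$$s_{k_l}(Y-N)=\sum_{i\in J_l}\eta_i,\qquad l=1,\dots,m. \tag{2.9}$$

We construct subspaces $L_1\subset\dots\subset L_m=\mathbb R^n$, invariant under $Y$ and $N$, such that the eigenvalues of these matrices on $L_l$ are $(d_i)_{i\in J_l}$ and $(\lambda_i)_{i\in J_l}$. Given $L_{l+1}$, apply Lemma 2.2 to the restrictions of $Y$ and $N$ to it. Together with (2.1) and (2.9), this gives

$$\sum_{i\in J_l}\eta_i\le s_{k_l}\big((Y-N)|_{L_{l+1}}\big)\le s_{k_l}(Y-N)=\sum_{i\in J_l}\eta_i. \tag{2.10}$$

The equality case of the lemma supplies $L_l$.

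Set $L_0=0$. On $L_l\cap L_{l-1}^\perp$, the eigenvalues of $Y$ and $N$ are those indexed by $K_l$. Choose there an orthonormal basis $(g_i)_{i\in K_l}$ with $Ng_i=\lambda_ig_i$. The matrix $g=[g_1,\dots,g_n]$ belongs to $G$, and $g^\top Yg\in Z$. This proves the second inclusion in (2.7).

Both norms are unchanged by conjugation with $G$, so it suffices to prove the first inclusion for $Y\in Z$. Let $b\in\mathbb R^n$ list in the positions $K_l$ the eigenvalues of the $l$th block of $Y-N$, in the same order as the entries of $\eta$ there. Taking traces of the blocks shows that $b\in\mathcal A(\eta)$. By (2.6), each block of $b$ majorizes the corresponding block of $\eta$, and summation by parts gives $(b-\eta)^\top\eta\ge0$. Therefore

$$|b-\eta|_2^2\le|b|_2^2-|\eta|_2^2=\|Y-N\|_F^2-\|\hat Y-N\|_F^2. \tag{2.11}$$

When the right-hand side is small, (2.3) yields $f(Y)=\varphi(b)=\varphi(\eta)$.

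Finally, if the $\lambda_i$ are distinct, then $G$ consists of diagonal sign matrices, and $G\cdot Z=Z$. If the $d_i$ are also distinct, then $Z$ is an orbit of $\prod_l\mathrm O(n_l)$ with finite stabilizer. This gives (2.8) and the last assertion. $\square$

It remains to decide when there can be just one class. Write $\mathbf 1=(1,\dots,1)$.

**LEMMA 2.4.** *The following are equivalent:*

(a) *condition (1.4) fails;*

(b) *all indices are linked at $\mathbf 1$;*

(c) *all indices are linked at some $x\in\mathbb R^n$;*

(d) *$\|X\|=n^{-1}\|I\|\operatorname{tr}X$ for all $X\in\mathrm{Sym}(n)$ near $I$.*

**PROOF.** The vector $b=(1+\varepsilon,1,\dots,1,1-\varepsilon)$ majorizes $\mathbf 1$, and $s_k(b)>s_k(\mathbf 1)$ for $1\le k<n$. If (a) holds, then $\varphi(b)=\varphi(\mathbf 1)$ for some $\varepsilon>0$, and Lemma 2.1(i) gives (b). By (2.3) and homogeneity, (b) implies (d). Clearly (d) implies (a), and (b) implies (c).

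Assume (c), so that $\mathcal A(x)$ is the hyperplane of vectors with the same sum as $x$. The minimizers of $\varphi$ on this hyperplane form a convex, permutation-invariant set. By (2.3), $x$ lies in its relative interior. So does the average $c\mathbf 1$ of the permutations of $x$. Hence $\varphi(c\mathbf 1+\varepsilon(e_1-e_2))=\varphi(c\mathbf 1)$ for small $|\varepsilon|$. Since $\varphi$ is a norm, $c\ne0$, and division by $c$ gives (a). $\square$

We can now classify all norms.

**THEOREM 2.5.** *For every $n\ge2$, a unitarily invariant norm is strongly isospectrally optimal if it satisfies (1.4), and weakly isospectrally optimal otherwise. Equivalently, the weakly optimal norms are those that agree with a multiple of the trace on a neighbourhood of $I$ in $\mathrm{Sym}(n)$.*

**PROOF.** Suppose that (1.4) holds and the data are generic. Lemma 2.4 gives $m\ge2$. By Theorem 2.3, $f>f(\hat Y)$ everywhere outside $Z$, and $\dim Z<\binom n2=\dim\mathcal O$.

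If (1.4) fails, take the generic data $\lambda_i=-2i$, $d_i=1-2i$. Then $\eta=\mathbf 1$, so $m=1$ and $Z=\mathcal O$. By Theorem 2.3, $f$ is constant near $\hat Y$. The last assertion follows from Lemma 2.4(d). $\square$

We illustrate these theorems for generic data, beginning with the Schatten norms. For $1<p<\infty$, no two indices are linked, and $M=\{\hat Y\}$. For $p=\infty$, suppose that $\nu$ indices attain $\max_i|\eta_i|$. Each is a class by itself and the others form one class, so $\dim Z=\binom{n-\nu}{2}$. For $p=1$, the classes consist of the $n_+$ indices with $\eta_i>0$ and the $n_-$ indices with $\eta_i<0$, so $\dim Z=\binom{n_+}2+\binom{n_-}2$. This recovers [4, Theorem 2.2] and identifies the exceptional sets in it.

The sum of the $k$ largest singular values satisfies (1.4) exactly when $k<n$. The gauge

$$\varphi(x)=|x|_1+\frac1{7(n-1)}\sum_{k<l}\frac{(|x_k|-|x_l|)^4}{(|x_k|+|x_l|)^3} \tag{2.12}$$

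visibly satisfies (1.4) as well. Its strong optimality for general $n$ was left open in [4, Section 4].

**3. Optimality along the flow.** Put $X=Y-N$. Since $[N,Y]=[Y,X]$, equation (1.1) becomes

$$X'=-[Y,[Y,X]]. \tag{3.1}$$

This has the form of a dephasing equation of quantum dynamics, with the time-dependent coefficient $Y(t)$. Such linear evolutions are known to decrease the spectrum in the sense of majorization [21], and that mechanism gives the first assertion of Theorem 3.1. Other monotonicity properties of Toda-type flows appear in [8, 13].

We need an elementary observation. Along a smooth curve $X(t)$, the function $s_k(X(t))$ is locally Lipschitz. Suppose that it is differentiable at $t_*$, and that $P$ attains the maximum in (2.1) at that time. Then $s_k(X(t))-\operatorname{tr}PX(t)$ has a minimum at $t_*$, so

$$\frac{d}{dt}s_k(X(t))\Big|_{t=t_*}=\operatorname{tr}PX'(t_*). \tag{3.2}$$

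**THEOREM 3.1.** *Let $Y(t)$ be any solution of (1.1), and let $t_0<t_1$. Then*

$$\sigma(Y(t_1)-N)\prec\sigma(Y(t_0)-N). \tag{3.3}$$

*For every unitarily invariant norm, $f(Y(t_1))\le f(Y(t_0))$. If equality holds, then $f(Y(t))$ is constant on $[t_0,\infty)$.*

**PROOF.** Let $1\le k<n$, and let $t_*$ be a point of differentiability of $s_k(X(t))$. Choose an orthonormal basis in which $X(t_*)=\operatorname{diag}x$, with $x$ nonincreasing. We may also require the basis to diagonalize the compression of $Y(t_*)$ to each eigenspace of $X(t_*)$. The entries of $Y(t_*)$ in this basis then satisfy

$$Y_{ij}=0\qquad\text{if }i\ne j\text{ and }x_i=x_j. \tag{3.4}$$

Let $P$ project onto the first $k$ basis vectors. By (3.1) and (3.2), the derivative of $s_k(X(t))$ at $t_*$ is

$$-\operatorname{tr}\big([P,Y][Y,X]\big)=-2\sum_{i\le k<j}(x_i-x_j)Y_{ij}^2\le0. \tag{3.5}$$

Thus $s_k(X(t))$ is nonincreasing. As $\operatorname{tr}X(t)$ is constant, (3.3) and the monotonicity of $f$ follow.

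Suppose next that $s_k(X(t_0))=s_k(X(t_1))$, and take $t_*\in(t_0,t_1)$. The derivative vanishes there, so (3.4) and (3.5) give $Y_{ij}=0$ for all $i\le k<j$. Hence $P$ commutes with $Y(t_*)$ and $X(t_*)$, and therefore with $N$.

Conjugation by $I-2P$ preserves the differential equation and fixes $Y(t_*)$. By uniqueness of solutions, $P$ commutes with $Y(t)$ for all $t$. It follows that $\operatorname{tr}PY'=\operatorname{tr}([N,Y][Y,P])=0$, whence

$$s_k(X(t))\ge\operatorname{tr}PX(t)=s_k(X(t_*)),\qquad t\in\mathbb R. \tag{3.6}$$

By monotonicity, $s_k(X(t))$ is constant on $[t_0,\infty)$.

Finally, suppose that $f(Y(t_0))=f(Y(t_1))$, and put $a=\sigma(X(t_1))$. If $k$ and $k+1$ are not linked at $a$, Lemma 2.1(i) gives $s_k(X(t_0))=s_k(a)$. By the preceding argument, $s_k(X(t))=s_k(a)$ for all $t\ge t_0$. The classes at $a$ are intervals, so $\sigma(X(t))\in\mathcal A(a)$ for these $t$. Now (2.3) gives $f(Y(t))\ge\varphi(a)=f(Y(t_0))$, and monotonicity gives the reverse inequality. $\square$

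Call $(Y_0,N)$ *irreducible* if the two matrices have no common invariant subspace other than $0$ and $\mathbb R^n$.

**COROLLARY 3.2.** *A unitarily invariant norm is strongly isospectrally optimal if and only if $\|Y(t)-N\|$ is strictly decreasing for every irreducible pair $(Y_0,N)$.*

**PROOF.** For an irreducible pair, the projection $P$ found above cannot exist. Hence every $s_k(X(t))$ with $1\le k<n$ is strictly decreasing. If $f(Y(t_0))=f(Y(t_1))$ for some $t_0<t_1$, Lemma 2.1(i) shows that all indices are linked at $\sigma(X(t_1))$. By Lemma 2.4, (1.4) fails.

Conversely, suppose that (1.4) fails, and take the data used in the proof of Theorem 2.5. Let $Y_0=e^{\varepsilon\Omega}\hat Ye^{-\varepsilon\Omega}$, where $\Omega$ is skew-symmetric with no zero off-diagonal entry. For small $\varepsilon>0$, we have $Y_0\in M$, and no off-diagonal entry of $Y_0$ vanishes. Since the $\lambda_i$ are distinct, the pair is irreducible. By Theorem 3.1, $f(Y(t))$ stays at its minimum for all $t\ge0$. $\square$

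This explains the two kinds of behaviour, strict decay and a final plateau, observed numerically in [4, Section 4]. The final value need not be the global minimum, since a trajectory may converge to an unstable fixed point.

**4. Minimax optimality of the diagonal fixed points.** Let $\mathcal P$ be the set of distinct rearrangements of $d$. For $y\in\mathcal P$, put

$$D_y=\operatorname{diag}y,\qquad c(y)=f(D_y)=\varphi(y-\lambda),\qquad \operatorname{inv}y=\#\{(i,j):i<j,\ y_i<y_j\}. \tag{4.1}$$

We will show that the finitely many numbers $c(y)$ determine the topology of the sublevel sets of $f$.

A matrix $Y\in\mathcal O$ is determined by its flag, formed by the sums of the eigenspaces with eigenvalues above a given level. This identifies $\mathcal O$ with a real flag manifold, on which $\mathrm{GL}(n,\mathbb R)$ acts smoothly. Explicitly, if $Y=Q\hat YQ^\top$ and $gQ=\tilde QR$ is a QR factorization, then $g\cdot Y=\tilde Q\hat Y\tilde Q^\top$.

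Let $B^+$ and $B^-$ be the groups of invertible upper and lower triangular matrices, and define the Schubert cells

$$C_y^\pm=B^\pm\cdot D_y,\qquad y\in\mathcal P. \tag{4.2}$$

We use the following classical facts [9, 17]. Each of the two families partitions $\mathcal O$ into submanifolds diffeomorphic to Euclidean spaces. The $C_y^+$ have dimension $\operatorname{inv}y$ and are the cells of a CW decomposition, in which the closure of every cell is a subcomplex. All cellular boundary maps vanish modulo 2, so the classes $[y]$ of these cells form a basis of $H_*(\mathcal O;\mathbb Z_2)$.

In place of (1.1), it is convenient to use the flow $\Psi_t(Y)=e^{tN}\cdot Y$ studied in [9].

**LEMMA 4.1.** *For every $Y\in\mathcal O$, the vector $\sigma(\Psi_t(Y)-N)$ is nonincreasing in $t$ in the sense of majorization. If $Y\in C_y^+\cap C_z^-$, it tends to $\sigma(D_y-N)$ as $t\to-\infty$ and to $\sigma(D_z-N)$ as $t\to\infty$. In particular,*

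$$z-\lambda\prec\sigma(Y-N)\prec y-\lambda. \tag{4.3}$$

**PROOF.** Write $Y=Q\hat YQ^\top$ and $e^{tN}Q=Q(t)R(t)$, with $Q(0)=Q$ and $R(0)=I$. Differentiation gives $Q^\top NQ=\Omega+R'(0)$, where $\Omega=Q^\top Q'(0)$ is skew-symmetric. Thus $\Omega_{ij}=(Q^\top NQ)_{ij}$ for $i>j$. The velocity of the flow at $Y$ is $Y'=Q[\Omega,\hat Y]Q^\top$. With $X=Y-N$, we obtain

$$(Q^\top Y'Q)_{ij}=|d_i-d_j|(Q^\top NQ)_{ij}=-|d_i-d_j|(Q^\top XQ)_{ij}. \tag{4.4}$$

Since $|u|=\frac2\pi\int_0^\infty(1-\cos su)s^{-2}\,ds$, this can be written as

$$X'=-\frac2\pi\int_0^\infty\Big(X-\operatorname{Re}\big(e^{\mathrm isY}Xe^{-\mathrm isY}\big)\Big)\frac{ds}{s^2}, \tag{4.5}$$

where the real part is taken entrywise. Let $P$ be a real projection attaining the maximum in (2.1). Fan's principle for Hermitian matrices gives

$$\operatorname{tr}\big(Pe^{\mathrm isY}Xe^{-\mathrm isY}\big)\le s_k(X)=\operatorname{tr}PX. \tag{4.6}$$

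Hence $\operatorname{tr}PX'\le0$, and (3.2) proves the monotonicity.

Now let $Y=b\cdot D_y$ with $b\in B^+$. Invertible diagonal matrices fix $D_y$ under the action, so $\Psi_t(Y)=(e^{tN}be^{-tN})\cdot D_y$. The matrix in parentheses has entries $e^{t(\lambda_i-\lambda_j)}b_{ij}$. As $t\to-\infty$, it converges to an invertible matrix $b_0$ that is block diagonal with respect to the eigenspaces of $N$.

The flag of $D_y$ is a direct sum of flags in these eigenspaces. In each of them, the image flag under $b_0$ is also the image under an orthogonal map. Thus $b_0\cdot D_y=gD_yg^\top$ for some $g\in G$, and $\sigma(b_0\cdot D_y-N)=\sigma(D_y-N)$. The argument for $B^-$ and $t\to\infty$ is the same. $\square$

For $r>0$, define

$$U_r=\{Y\in\mathcal O:\|Y-N\|<r\},\qquad A_r=\bigcup_{c(y)<r}C_y^+,\qquad W_r=\bigcup_{c(y)<r}C_y^-. \tag{4.7}$$

**THEOREM 4.2.** *For every unitarily invariant norm, all $d,\lambda$, and every $r>0$, the following hold.*

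(i) *$A_r$ is a subcomplex of $\mathcal O$, $W_r$ is open, and $A_r\subset U_r\subset W_r$.*

(ii) *$U_r$ is diffeomorphic to $W_r$.*

(iii) *The inclusion $A_r\subset U_r$ is a homotopy equivalence. Consequently, $H_*(U_r;\mathbb Z_2)$ injects into $H_*(\mathcal O;\mathbb Z_2)$, its image has the basis $\{[y]:c(y)<r\}$, and*

$$\sum_jq^j\dim H_j(U_r;\mathbb Z_2)=\sum_{c(y)<r}q^{\operatorname{inv}y}. \tag{4.8}$$

**PROOF.** The inclusions in (i) follow from (4.3). We may assume that $c(y)<r$ for some $y$, since otherwise all three sets are empty. Choose $r'<r$ larger than every $c(y)$ that is less than $r$. The compact sets $S_\tau=\{Y\in\mathcal O:f(Y)\le\tau\}$ are forward invariant under $\Psi$, and Lemma 4.1 gives

$$A_r=\bigcap_{t\ge0}\Psi_t(S_\tau)\quad(r'\le\tau<r),\qquad W_r=\bigcup_{t\ge0}\Psi_{-t}(U_{r'}). \tag{4.9}$$

Thus $W_r$ is open, and $A_r$ is a closed union of cells, that is, a subcomplex.

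(ii) We use the standard device of conjugating two flows that eventually agree. Choose a smooth function $\rho:\mathcal O\to[0,1]$ that is positive exactly on $U_r$ and equals $1$ on $S_{r'}$. Multiply the vector field of $\Psi$ by $\rho$, and let $\Phi$ be the resulting flow. It preserves $U_r$, and $\Phi_t=\Psi_t$ on $S_{r'}$ for $t\ge0$.

The forward $\Psi$-orbit of $Y\in U_r$ stays in the compact set $S_{f(Y)}\subset U_r$, on which $\rho$ has a positive lower bound. The forward $\Phi$-orbit therefore traverses all of it, and so enters $U_{r'}$. Define

$$h(Y)=\Psi_{-t}(\Phi_t(Y)), \tag{4.10}$$

where $t$ is any time with $\Phi_t(Y)\in U_{r'}$. The value does not depend on this choice, and the same $t$ works throughout a neighbourhood of $Y$. Hence $h:U_r\to W_r$ is smooth. Its inverse is $Y\mapsto\Phi_{-t}(\Psi_t(Y))$, for any $t$ with $\Psi_t(Y)\in U_{r'}$. This map is well defined and smooth on $W_r$ for the same reasons.

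(iii) As a subcomplex, $A_r$ has an open neighbourhood $V\subset U_r$ that deformation retracts onto it [12, Appendix]. Any compact subset of $U_r$ lies in some $S_\tau$ with $r'\le\tau<r$. By (4.9), the nested compact sets $\Psi_t(S_\tau)$ lie in $V$ for large $t$.

Consider a map of a closed disc into $U_r$ that sends the boundary into $A_r$. Apply first the flow $\Psi$, which preserves $A_r$, and then the deformation of $V$. This moves the map into $A_r$ while keeping the boundary in $A_r$. The same procedure joins every point of $U_r$ to $A_r$. The inclusion is therefore a weak homotopy equivalence. Since the manifold $U_r$ has the homotopy type of a CW complex, Whitehead's theorem [12, Theorem 4.5] makes it a homotopy equivalence. The remaining assertions follow because the cellular boundary maps vanish modulo 2. $\square$

For instance, if $\hat Y$ is the only diagonal matrix in $U_r$, then $U_r$ is diffeomorphic to a Euclidean space, whatever the norm.

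We say that a compact set $\Gamma\subset\mathcal O$ *carries* $[y]$ if this class lies in the image of $H_*(\Gamma;\mathbb Z_2)$.

**COROLLARY 4.3.** *For every $y\in\mathcal P$ and every unitarily invariant norm,*

$$\|D_y-N\|=\min_{\Gamma\text{ carries }[y]}\ \max_{Y\in\Gamma}\|Y-N\|. \tag{4.11}$$

*The closure of $C_y^+$ attains the minimum for all these norms simultaneously.*

**PROOF.** The closure of $C_y^+$ carries $[y]$. By (4.3), the maximum of $f$ on it is $c(y)$, attained at $D_y$. A compact set on which $f<c(y)$ lies in $U_{c(y)}$, so it cannot carry $[y]$, by Theorem 4.2(iii). $\square$

For $y=d$, the class $[y]$ is that of a point, and (4.11) reduces to global optimality. Our last result supplements the local description of $M$ in Theorem 2.3.

**COROLLARY 4.4.** *For every unitarily invariant norm and every $r\ge0$, the set $\{Y\in\mathcal O:f(Y)\le r\}$ has the Čech cohomology of $\bigcup_{c(y)\le r}C_y^+$. In particular, $M$ is connected, and*

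$$\sum_jq^j\dim\check H^j(M;\mathbb Z_2)=\sum_{c(y)=c(d)}q^{\operatorname{inv}y}. \tag{4.12}$$

**PROOF.** The sets $U_\tau$, $\tau>r$, form a neighbourhood basis of the compact set $\{f\le r\}$. Its Čech cohomology is the direct limit of their cohomologies [18, Chapter 6]. For $\tau$ near $r$, Theorem 4.2 shows that restriction identifies each of these with the cohomology of $\bigcup_{c(y)\le r}C_y^+$. Taking $r=c(d)$ gives (4.12). Connectedness follows because only $y=d$ has no inversions. $\square$

As an example, take the trace norm and $d=(2,\frac34,0)$, the spectrum used in [4, Figure 4.1]. For $\lambda=(3,\frac32,\frac12)$, the six pairs $(c(y),\operatorname{inv}y)$ are

$$(\tfrac94,0),\quad(\tfrac{11}4,1),\quad(\tfrac{13}4,1),\quad(\tfrac{15}4,2),\quad(\tfrac{21}4,2),\quad(\tfrac{21}4,3). \tag{4.13}$$

Thus $U_r$ is diffeomorphic to $\mathbb R^3$ for $\frac94<r\le\frac{11}4$. It has the homotopy type of a circle for $\frac{11}4<r\le\frac{13}4$, and of a figure eight for $\frac{13}4<r\le\frac{15}4$. The plateau $M$ is three-dimensional and has the Čech cohomology of a point.

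For $\lambda=(3,\frac52,\frac32)$, the optimal rearrangements are the four with $y_3\ne2$. The plateau is again three-dimensional, but (4.12) now equals $1+2q+q^2$.

**5. Conclusions and relationship to the Lidskii inequalities.** It is observed in [4, Section 5] that the Horn inequalities do not compare $\sigma(Y-N)$ with $\eta$ entry by entry. Global optimality needs only the majorization (2.6). That relation alone does not say on which part of the orbit a given norm is minimized, how the norm changes along (1.1), or what its sublevel sets look like. Theorems 2.3, 3.1, and 4.2 address these three questions.

For a strictly convex norm, no two indices are linked, and Theorem 2.3 reduces to the real counterpart of the description of global minimizers in [15]. For the Frobenius norm, Theorem 4.2 reduces to the Morse theory of height functions on flag manifolds [5, 9, 19]. The idea that one Morse stratification can serve a whole family of convex invariant functions also occurs in the work of Atiyah and Bott on the Yang–Mills functional [1]. Here the link is provided by (4.5), which makes a single flow decrease all unitarily invariant distances, including those that are not differentiable or are constant on open sets.

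Our description of the optimal set is exact near $\hat Y$. Globally, we have located it inside $G\cdot Z$ and computed its Čech cohomology, but we have not determined its homeomorphism type.
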